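# Self-Attention without Leaders: A Robust Counterexample to the Codimension Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering of tokens is a central topic in the theory of deep Transformers. When the value matrix has a simple, positive, dominant eigenvalue whose eigenvector has positive query-key score, the rescaled tokens approach at most three parallel hyperplanes. The codimension conjecture of Geshkovski, Letrouit, Polyanskiy and Rigollet predicts that they approach at most three parallel subspaces of codimension $k$, where $k$ counts the eigenvalues with positive real part. In this paper, we disprove the conjecture on an open set of weights and inputs, so it is false generically as well as literally. In every dimension $d\ge4$, the rescaled tokens can diverge exponentially where the conjecture predicts at most three limit points. For one fixed set of weights with positive real spectrum, they can also form arbitrarily many clusters while the attention matrix converges to a matrix of full rank. Both results follow from a stability theorem for ties between attention scores at vanishing temperature.

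## 1 Introduction

Transformers (Vaswani et al., 2017) process a sequence of tokens by applying self-attention many times. If depth is treated as time, the tokens become interacting particles (Lu et al., 2019; Sander et al., 2022). The long-time behavior of these particles describes the representations formed by a deep network.

Geshkovski et al. (2023) showed that this behavior depends on the spectrum of the value matrix. For a large open class of weights, called *good triples*, the rescaled tokens approach at most three parallel hyperplanes. In dimension one, the attention matrix also converges to a low-rank matrix that is Boolean except for at most one row. The picture behind both results is that a few *leaders* attend to themselves and the other tokens follow them. Based on numerical experiments, the same authors posed the codimension conjecture, which extends the clustering to all unstable directions of the value matrix.

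Symmetric inputs violate the literal statement, as we recall in Section 2. However, such inputs have measure zero. The substantial question is whether the conjecture holds for almost every input, or at least for almost every input and almost every good triple. There is a natural reason to expect so. As the tokens grow, softmax approaches the hard maximum. Once the attention pattern freezes, the system is linear and the dominant eigenvalue takes over.

We show that the answer is negative. Several attention scores can be drawn into a tie and remain there while the temperature tends to zero. The attention weights inside the tie then act as a feedback controller, which can suppress the dominant eigenvalue forever.

This paper makes three contributions:

- Firstly, we give a finite test under which a configuration with tied scores attracts an open set of inputs, for all nearby weights that keep its growth rate as an eigenvalue (Theorem 1).
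- Secondly, for all $d\ge4$ and $n\ge4$, we find an open set of good triples and inputs on which every rescaled token diverges and no leader emerges (Theorem 2). The conjecture thus fails even if three is replaced by any finite number.
- Thirdly, we give one good triple with $V=\mathrm{diag}(6,4,1,1)$ that has any prescribed number of clusters, and a full-rank limiting attention matrix, on an open set of inputs (Theorem 3).

All constants are explicit and can be checked by hand. Complete proofs are in the appendices.

## 2 Preliminaries

Let $Q,K,V\in\mathbb R^{d\times d}$ be the query, key and value matrices. We put $B=Q^\top K$ and write $\langle x,y\rangle=x^\top By$ for the score, which need not be symmetric. The tokens $x_0,\dots,x_{n-1}\in\mathbb R^d$ evolve by

$$
\dot x_i=V\sum_jP_{ij}x_j,\qquad P_{ij}=\frac{e^{\langle x_i,x_j\rangle}}{\sum_le^{\langle x_i,x_l\rangle}}. \tag{1}
$$

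The vector field is smooth and has linear growth. Hence solutions exist for all real times and depend continuously on the weights and inputs. The rescaled tokens are $z_i(t)=e^{-tV}x_i(t)$.

The triple $(Q,K,V)$ is **good** if $V$ has a simple real eigenvalue $\lambda_1>0$ that exceeds all other eigenvalues in modulus, and its eigenvector $\varphi$ satisfies $\langle\varphi,\varphi\rangle>0$. This is an open condition.

**Codimension conjecture (Geshkovski et al., 2023).** *For a good triple, let $k$ be the number of eigenvalues of $V$ with positive real part. Then there are at most three parallel affine subspaces of codimension $k$ such that the distance from each $z_i(t)$ to one of them tends to zero.*

When $k=d$, the conjecture says that the rescaled tokens converge to at most three points.

To see the role of symmetry, take $Q=K=I$, $V=\mathrm{diag}(2,1,1)$, and the four tokens $(0,\pm\rho,0)$, $(0,0,\pm\rho)$. Then $\dot\rho=\rho\tanh(\rho^2/2)$, and there are four limit points. This example needs all first coordinates to vanish exactly, so it says nothing about generic inputs.

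A matrix is **Hurwitz** if all its eigenvalues have negative real part. By the Routh–Hurwitz criterion, all roots of $\lambda^3+a_1\lambda^2+a_2\lambda+a_3$ have negative real part if $a_1,a_2,a_3>0$ and $a_1a_2>a_3$.

We also use the following bound on the Boltzmann softmax operator (Pan et al., 2019). For $c\in\mathbb R^n$ and $\beta>0$,

$$
\max_jc_j-\frac{\sum_je^{\beta c_j}c_j}{\sum_je^{\beta c_j}}\le\frac{\log n}{\beta}. \tag{2}
$$

## 3 Stable Ties in Self-Attention

In this section, we study solutions that grow like $e^t$, where $1$ is an eigenvalue of $V$ that need not be dominant.

Fix a splitting $\mathbb R^d=E\oplus H$. Suppose that $V$ preserves $E$ and equals the identity on $H$, and call $W=(B,V|_E)$ the weights. Write

$$
\xi_i=e^{-t}x_i=u_i+h_i,\qquad u_i\in E,\quad h_i\in H.
$$

Eq. (1) becomes

$$
\dot\xi_i=-\xi_i+V\sum_jP_{ij}\xi_j,\qquad P_{ij}\propto e^{\beta_t\langle\xi_i,\xi_j\rangle},\qquad\beta_t=e^{2t}. \tag{3}
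$$

A **profile** is a configuration $\xi^*$ together with a stochastic matrix $P^*$ such that:

- **(P1)** $P^*$ is block diagonal with irreducible blocks, which we call classes.
- **(P2)** $\xi_i^*=V\sum_jP^*_{ij}\xi_j^*$ for every $i$.
- **(P3)** The support $S_i=\{j:P^*_{ij}>0\}$ is exactly the set of maximizers of $j\mapsto\langle\xi_i^*,\xi_j^*\rangle$.

By (P1) and (P2), $h_i^*$ is constant on each class.

### 3.1 Theoretical Analysis

Choose $j_i\in S_i$ for each $i$, and collect the score differences inside the ties:

$$
g(\xi)=\big(\langle\xi_i,\xi_j-\xi_{j_i}\rangle\big)_{i,\ j\in S_i\setminus\{j_i\}}.
$$

For a vector $s$ with the same indices, let $\widehat P(s)$ be the stochastic matrix whose row $i$ is the softmax of $(s_{ij})_{j\in S_i}$, with $s_{ij_i}=0$, and is zero outside $S_i$. There is a unique $s^*$ with $\widehat P(s^*)=P^*$. Define

$$
f(u,s)_i=-u_i+V\sum_j\widehat P_{ij}(s)u_j.
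$$

With all derivatives evaluated at the profile, put

$$
A=\partial_uf,\qquad D=\partial_sf,\qquad C=\partial_ug,\qquad F=CD.
$$

If $F$ is invertible, $\Pi=I-DF^{-1}C$ is the projection onto $\ker C$ along the range of $D$. We call the profile **stable** if both

$$
F\qquad\text{and}\qquad Z=\Pi A|_{\ker C}
$$

are Hurwitz. The matrix $F$ governs the fast return to the ties, and $Z$ governs the motion along them.

**Theorem 1 (Attraction to a stable profile).** *Let $(\xi^*,P^*)$ be a stable profile for the weights $W^*$, and let $\varepsilon>0$. There are a neighborhood $\mathcal W$ of $W^*$ and a time $T_0$ with the following property. For every $t_0\ge T_0$, there is an open set $\Omega\subset\mathcal W\times(\mathbb R^d)^n$ that projects onto $\mathcal W$ and satisfies the statement below.*

*Suppose that $(W,\xi(t_0))\in\Omega$, and that $\xi$ solves Eq. (3) on $[t_0,T)$ up to a continuous additive error of norm at most $e^{-2t}$. Then $(\xi(t),P(t))$ stays within $\varepsilon$ of $(\xi^*,P^*)$. If $T=\infty$, it converges to a profile for $W$ with the same supports $S_i$.*

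*Proof Sketch.* By Ineq. (2), attention outside the ties has weight $O(1/\beta_t)$. We measure the distance to a nearby profile with three variables: the disagreement $y$ of the $h_i$ within classes, the displacement $v$ along the ties, and the error $w$ in the magnified scores $\beta_tg(\xi)$. To first order, their equations are triangular with diagonal blocks $Y$, $Z$ and $\beta_tF$, where $Y$ is Hurwitz by irreducibility. A weighted maximum of the three norms therefore contracts and absorbs the vanishing errors. The full proof is in Appendix A. $\square$

### 3.2 Chain Profiles

We now describe profiles for which the test is easy to carry out. Coordinates are numbered from $0$, and $\mathbf 1$ denotes the all-ones vector.

A **chain** is an invertible $m\times m$ stochastic matrix $P^*$ of the following form:

- Row $0$ is a strictly positive vector $\pi$.
- One row $a\ge1$ puts weight $q\in(0,1)$ on $a$ and weight $1-q$ on $a-1$.
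- Every other row $j\ge1$ puts all its weight on $j-1$.

Let $G$ be any matrix that is zero on the support of $P^*$ and negative elsewhere. We set

$$
V=(P^*)^{-\top},\quad B=G+\mathbf 1\mathbf 1^\top,\quad\xi_j^*=e_j,\quad E=\mathbf 1^\perp,\quad H=\ker(V-I). \tag{4}
$$

We also put $b=e_a-e_{a-1}$ and $\ell(\psi)=\psi^\top Gb+e_a^\top G\psi$.

**Proposition 1 (Stability of chain profiles).** *Eq. (4) defines a profile. It is stable if the following conditions hold.*

*(a) The matrix $M$ obtained from $G\,\mathrm{diag}(\pi)(P^*)^{-1}$ by deleting row and column $0$ is Hurwitz.*

*(b) $\ell(Vb)<0$.*

*(c) If $\operatorname{Re}\zeta\ge0$, no nonzero $\psi\in\mathbb C^m$ satisfies*

$$
\mathbf 1^\top\psi=0,\qquad\ell(\psi)=0,\qquad\big((\zeta+1)P^{*\top}-qI\big)\psi\in\mathbb Cb.
$$

The proof is in Appendix B. Condition (a) pins token $0$ at the point where all its scores are tied. Conditions (b) and (c) stabilize token $a$, and each remaining token follows its predecessor.

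## 4 The Counterexamples

In this section, we construct stable chains whose weights form good triples.

### 4.1 Divergence on an Open Set of Weights

**Theorem 2 (Robust failure of the codimension conjecture).** *For every $d\ge4$, there is a nonempty open set $\mathcal U\subset(\mathbb R^{d\times d})^3$ of good triples with $k=d$ and the following property. For every $n\ge4$, there is an open subset of $\mathcal U\times(\mathbb R^d)^n$ that projects onto $\mathcal U$ and on which:*

1. *$e^{-t/4}|z_i(t)|\to\infty$ for every $i$, and $e^{-t/4}|z_i(t)-z_j(t)|\to\infty$ for $0\le i<j\le3$.*
2. *$P(t)$ converges to a non-Boolean matrix of rank four whose diagonal entries are all below $2/3$.*
3. *$|x_i(t)|=O(e^{2t})$ for every $i$, although $\lambda_1>9$.*

*Proof Sketch.* We use Eq. (4) with

$$
P^*=\frac1{20}\begin{pmatrix}12&1&3&4\\20&0&0&0\\0&20&0&0\\0&0&8&12\end{pmatrix},\qquad
G=-\begin{pmatrix}0&0&0&0\\0&1&10&10\\50&0&10&40\\1&1&0&0\end{pmatrix}. \tag{5}
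$$

The eigenvalues of $V$ are $10$, $1$ and $(1\pm\mathrm i\sqrt{39})/2$. The triple is good, and the profile passes the test of Proposition 1. By Theorem 1, nearby tokens grow like $e^t$ in every eigendirection of this $4\times4$ matrix. In the complex eigenplane, multiplication by $e^{-tV}$ removes only a factor $e^{t/2}$, so the rescaled tokens spiral outward.

Since the eigenvalue $1$ is simple, a change of basis and of time scale reduces every small perturbation of the triple to the setting of Theorem 1. The full proof, including general $d$ and $n$, is in Appendix C. $\square$

For these triples, the conjecture predicts convergence to at most three points. The first statement shows that no bounded set attracts even one rescaled token.

### 4.2 Arbitrarily Many Clusters

Theorem 2 uses a pair of complex eigenvalues. We next show that the conjecture also fails on open sets of inputs when $V$ is diagonal and positive definite.

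**Theorem 3 (Many clusters and full-rank attention).** *There is a good triple with $V=\mathrm{diag}(6,4,1,1)$ that has the following property. For every $N\ge1$, there is a nonempty open set of inputs with $n=3N$ on which the $z_i(t)$ converge to exactly $N$ distinct points and $P(t)$ converges to a non-Boolean matrix of rank $n$.*

*Proof Sketch.* We start from the chain

$$
P^*=\frac1{12}\begin{pmatrix}8&2&2\\3&9&0\\0&12&0\end{pmatrix},\qquad
G=-\begin{pmatrix}0&0&0\\0&0&6\\1&0&10\end{pmatrix}. \tag{6}
$$

It gives a stable profile for a good triple with eigenvalues $6,4,1$. One more coordinate, with eigenvalue $1$, lets us place $N$ copies of the chain along a circular arc. Each copy attends only to itself in the limit and produces its own cluster. The full proof is in Appendix D. $\square$

### 4.3 Relation to Existing Results

Our theorems agree with the hyperplane theorem of Geshkovski et al. (2023). In both constructions, the component of every $z_i(t)$ along the dominant eigenvector tends to zero, so all tokens approach one hyperplane. Theorem 2 shows that goodness does not force further clustering inside that hyperplane. Theorem 3 shows that their one-dimensional low-rank theorem does not extend to good triples in higher dimension, even for almost every input.

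The matrices $Q^\top K$ in our examples are nonsymmetric and indefinite, as goodness allows. If $Q^\top K$ is symmetric and positive definite, a token of largest norm in a class of a profile can attend only to copies of itself. Each class then collapses to a point, so our constructions do not decide the almost-everywhere statement in this special case. We also make no claim about the size of our open sets.

## 5 Related Work

The particle view of Transformers is surveyed by Geshkovski et al. (2025). Alcalde et al. (2024) proved clustering around leaders for a hardmax model. In contrast, our profiles rely on fractional weights inside ties, which the softmax dynamics adjusts continuously.

Several works relate clusters to the value spectrum when tokens are normalized to the sphere. Karagodin et al. (2024) studied causal attention, and Nguyen et al. (2026) analyzed its two-cluster regime. Yi (2026) found stable clusters in causal attention that the value spectrum does not account for, which is the closest result in spirit to ours. Li and Altafini (2026) compared normalized attention with the power method. The codimension conjecture concerns unmasked and unnormalized attention, where the effective inverse temperature is unbounded.

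The decomposition into $F$ and $Z$ is classical in high-gain and sliding-mode control (Young et al., 1977; Utkin, 1992). Theorem 1 adapts it to an exponentially growing gain and a continuum of limiting states. Pan et al. (2019) used Ineq. (2) to treat a softmax with $\beta_t\to\infty$ as a vanishing perturbation of a contraction. We handle the attention outside the ties in the same way.

## 6 Conclusion

We disprove the codimension conjecture on an open set of weights and inputs. Ties between attention scores can survive at vanishing temperature and can prevent both leaders and the dominant eigenvalue from taking over. Two narrower questions remain open: the almost-everywhere statement when $Q^\top K$ is symmetric positive definite, and the same statement when all eigenvalues of $V$ are real and simple.

## A Attraction to a Stable Profile

*Proof of Theorem 1.*

**Step 1: nearby reference states.** We regard $\vartheta=(h,W)$ as a parameter of $f$ and $g$, and put $\vartheta^*=(h^*,W^*)$. The Jacobian of $(f,g)$ with respect to $(u,s)$ is

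$$
\begin{pmatrix}A&D\\C&0\end{pmatrix}.
$$

It is invertible. Indeed, if $Au'+Ds'=0$ and $Cu'=0$, applying $\Pi$ gives $Zu'=0$. Hence $u'=0$, and then $Fs'=0$ gives $s'=0$.

By the implicit function theorem, there are smooth functions $\bar u(\vartheta)$ and $\bar s(\vartheta)$ near $\vartheta^*$ that solve $f=0$, $g=0$ and take the values $u^*,s^*$ at $\vartheta^*$.

Fix a representative of each class, and let $c(i)$ be the representative of the class of $i$. Along a solution, put

$$
s=\beta_tg(\xi),\qquad y_i=h_i-h_{c(i)},\qquad v=\Pi\big(u-\bar u(\vartheta)\big),\qquad w=s-\bar s(\vartheta).
$$

In Steps 2 and 3, we work on a time interval on which each of $u,s,\vartheta$ is within a small distance $\eta$ of its starred value. Constants in $O(\cdot)$ do not depend on $\eta$, $t$ or $t_0$.

**Step 2: the error equations.** By (P3), there is $c_0>0$ such that each score outside $S_i$ is at least $c_0$ below the maximum of row $i$. By Ineq. (2), row $i$ of $P$ gives total weight at most $\log n/(c_0\beta_t)$ to these indices. Conditioned on $S_i$, this row equals row $i$ of $\widehat P(s)$. Thus $P=\widehat P(s)+O(1/\beta_t)$.

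The matrix $\widehat P(s)$ fixes vectors that are constant on classes. Including the additive error allowed in the theorem, we get

$$
\dot u=f(u,s)+O(1/\beta_t),\qquad\dot h=(\widehat P(s)-I)y+O(1/\beta_t). \tag{7}
$$

Let $Y$ be the map induced by $P^*-I$ on $H^n$ modulo vectors that are constant on classes. It is Hurwitz by (P1) and the Perron–Frobenius theorem. Eq. (7) gives

$$
\dot y=Yy+O(\eta|y|+1/\beta_t),\qquad|\dot h|=O(|y|+1/\beta_t). \tag{8}
$$

Expanding $g$ around $\bar u$, we have

$$
s/\beta_t=C(u-\bar u)+O(\eta|u-\bar u|).
$$

Since $u-\bar u=v+DF^{-1}C(u-\bar u)$, it follows for small $\eta$ that

$$
u-\bar u=v+O(\eta|v|+1/\beta_t). \tag{9}
$$

Expanding $f$ around $(\bar u,\bar s)$ now gives

$$
\dot u=Av+Dw+O\big(\eta|v|+\eta|w|+1/\beta_t\big).
$$

We have $\dot v=\Pi(\dot u-\partial_h\bar u\,\dot h)$, $\Pi D=0$ and $v\in\ker C$. Therefore

$$
\dot v=Zv+O\big(|y|+\eta|v|+\eta|w|+1/\beta_t\big). \tag{10}
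$$

Finally, $\dot s=2s+\beta_t(\partial_ug\,\dot u+\partial_hg\,\dot h)$ and $\dot w=\dot s-\partial_h\bar s\,\dot h$. As $\partial_ug=C+O(\eta)$, we obtain

$$
\beta_t^{-1}\dot w=Fw+O\big(|y|+|v|+\eta|w|+1/\beta_t\big). \tag{11}
$$

**Step 3: a contracting norm.** Since $Y,Z,F$ are Hurwitz, there is $\kappa\in(0,1)$ and an inner product on each of the three spaces in which the corresponding matrix $J$ satisfies $(x,Jx)\le-3\kappa\|x\|^2$. This inequality is unchanged when the norm is multiplied by a constant.

We make three choices in order.

1. Scale down the norm of $v$, so that the $|y|$ term in Eq. (10) has norm at most $\frac\kappa2\|y\|$.
2. Scale down the norm of $w$, so that the $|y|+|v|$ terms in Eq. (11) have norm at most $\frac\kappa2\max(\|y\|,\|v\|)$.
3. With $R=\max(\|y\|,\|v\|,\|w\|)$, take $\eta$ so small that the terms containing $\eta$ have norm at most $\frac\kappa2R$ in each equation.

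There is then a constant $L$ with the following property. Whenever one of the three norms equals $R>0$, its derivative is at most

$$
\omega\,(-2\kappa R+Le^{-2t}), \tag{12}
$$

where $\omega=1$ for $y$ and $v$, and $\omega=\beta_t\ge1$ for $w$.

Let $\delta>0$, and choose $T_0\ge0$ with $e^{-2T_0}\le\delta$ and $Le^{-2T_0}\le\kappa\delta/2$. We claim that if $t_0\ge T_0$ and $R(t_0)<\delta$, then

$$
R(t)<\delta e^{-\kappa(t-t_0)}. \tag{13}
$$

At a first time of equality, we would have $Le^{-2t}\le\kappa R/2$. By (12), a norm attaining the maximum would have derivative at most $-3\kappa R/2$. The right side of (13) has derivative $-\kappa R$, so that norm could not have reached it from below. This proves the claim.

**Step 4: the open set.** Let $\mathcal W$ be the open ball of radius $\delta$ around $W^*$. Define $\Omega$ by the open conditions

$$
|\vartheta(t_0)-\vartheta^*|<\delta,\qquad|u(t_0)-u^*|<\eta/2,\qquad R(t_0)<\delta.
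$$

For small $\delta$, such a solution starts in the region used in Steps 2 and 3. While it stays there, Eqs. (8) and (13) give $\int|\dot h|\,dt=O(\delta)$. Hence $\vartheta-\vartheta^*$, $\bar u-u^*$ and $\bar s-s^*$ are $O(\delta)$. By Eqs. (9) and (13), so are $u-u^*$ and $s-s^*$.

We take $\delta$ small compared with $\eta$ and $\varepsilon$. The solution then never leaves the region, and $(\xi,P)$ stays within $\varepsilon$ of the profile.

To see that $\Omega$ projects onto $\mathcal W$, fix $W\in\mathcal W$ and take $h=h^*$. The derivative $\partial_ug$ is surjective near the profile, because $CD$ is invertible. We can therefore solve $g=\bar s/\beta_{t_0}$ with $u-\bar u=O(1/\beta_{t_0})$, uniformly in $W$. At this point $y=0$, $w=0$ and $v=O(1/\beta_{t_0})$. It belongs to $\Omega$ once $T_0$ is large enough.

**Step 5: convergence.** Let $T=\infty$. Since $\dot h$ is integrable, $\vartheta$ has a limit $\vartheta_\infty$. Since $y\to0$, the limit of $h$ is constant on classes. Eqs. (9) and (13) give $u\to\bar u(\vartheta_\infty)$ and $P\to\widehat P(\bar s(\vartheta_\infty))$.

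The limiting matrix has supports $S_i$, so (P1) holds. Property (P2) follows from $f=0$ and the constancy of $h$ on classes. Property (P3) follows from $g=0$ and the margin $c_0$. $\square$

## B Stability of Chain Profiles

*Proof of Proposition 1.* A chain is irreducible, so its eigenvalue $1$ is algebraically simple and $\mathbb R^m=E\oplus H$ is an invariant splitting. We have $V\sum_jP^*_{ij}e_j=VP^{*\top}e_i=e_i$, which is (P2). The scores are $G_{ij}+1$, which gives (P3).

Let $\psi_j\in E$ be a perturbation of token $j$. The term $\mathbf 1\mathbf 1^\top$ contributes nothing to the derivatives below, since $\mathbf 1^\top\psi_j=0$. Only rows $0$ and $a$ contain ties.

**The matrix $F$.** Row $0$ of $G$ vanishes. Hence the first-order change in the scores of token $0$ is $G^\top\psi_0$, and it does not involve the other tokens. The tie variables of row $i$ enter only the velocity of token $i$. Thus $F$ is block triangular, with one block for row $0$ and one for row $a$.

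We identify the tie variables of row $0$ with score vectors modulo $\mathbf 1$. The derivative of softmax is $\mathrm{diag}(\pi)-\pi\pi^\top$. Since $V\pi=e_0$ and $G^\top e_0=0$, the first block is the map induced on $\mathbb R^m/\mathbb R\mathbf 1$ by

$$
G^\top V\big(\mathrm{diag}(\pi)-\pi\pi^\top\big)=G^\top V\,\mathrm{diag}(\pi).
$$

This matrix annihilates $\mathbf 1$. By transposition and a cyclic permutation of factors, it has the same characteristic polynomial as $G\,\mathrm{diag}(\pi)(P^*)^{-1}$. Row $0$ of the latter vanishes, so the polynomial is $\lambda\det(\lambda I-M)$. Passing to the quotient removes the factor $\lambda$, and the block is Hurwitz by (a).

The tie function of row $a$ is $\langle\xi_a,\xi_a-\xi_{a-1}\rangle$, and its derivative with respect to token $a$ is $\ell$. The derivative of the velocity of token $a$ with respect to its tie variable is $q(1-q)Vb$. The second block is therefore $q(1-q)\ell(Vb)$, which is negative by (b).

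**The matrix $Z$.** Suppose that $\Psi=(\psi_j)_j$ is a complex eigenvector of $Z$ with eigenvalue $\zeta$, where $\operatorname{Re}\zeta\ge0$. Then $C\Psi=0$, and $(\zeta I-A)\Psi$ is in the range of $D$.

The first block of $F$ is invertible, so $\psi_0\mapsto G^\top\psi_0$ is a bijection from $E$ onto $\mathbb R^m/\mathbb R\mathbf 1$. Hence $\psi_0=0$.

For $j\notin\{0,a\}$, we have $(\zeta+1)\psi_j=V\psi_{j-1}$. Thus $\psi_j=0$ for all $j<a$. For token $a$, we then get

$$
\ell(\psi_a)=0,\qquad(\zeta+1)\psi_a-qV\psi_a\in\mathbb C\,Vb.
$$

After multiplication by $V^{-1}=P^{*\top}$, condition (c) gives $\psi_a=0$. The remaining $\psi_j$ vanish in turn, which contradicts $\Psi\ne0$. $\square$

## C Divergence on an Open Set of Weights

*Proof of Theorem 2.*

**Step 1: the triple is good.** For the chain in Eq. (5), we have $a=3$, $q=3/5$ and

$$
V=\begin{pmatrix}0&0&60&-40\\1&0&-36&24\\0&1&-3&2\\0&0&-20&15\end{pmatrix},\qquad
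\det(\lambda I-V)=(\lambda-1)(\lambda-10)(\lambda^2-\lambda+10).
$$

The complex eigenvalues have real part $1/2$ and modulus $\sqrt{10}$. The eigenvector for $10$ is $\varphi=(10,-5,-1,-4)^\top$. It satisfies $\mathbf 1^\top\varphi=0$ and $G\varphi=(0,55,-330,-5)^\top$, so $\langle\varphi,\varphi\rangle=75>0$. Thus $(I,B,V)$ is good, with $k=4$.

**Step 2: the profile is stable.** Columns $1,2,3$ of $20\,\mathrm{diag}(\pi)(P^*)^{-1}$ are

$$
(12,0,-108,96)^\top,\qquad(0,1,-9,8)^\top,\qquad(0,0,-60,60)^\top.
$$

It follows that

$$
20M=\begin{pmatrix}120&9&0\\-3360&-230&-1800\\-12&-1&0\end{pmatrix}.
$$

Its characteristic polynomial is $\lambda^3+110\lambda^2+840\lambda+21600$. Since $110\cdot840>21600$, condition (a) holds.

Next, writing $\psi^{(j)}$ for the coordinates of $\psi$, we have

$$
\ell(\psi)=-\big(\psi^{(0)}+\psi^{(1)}+30\psi^{(2)}\big),\qquad Vb=(-100,60,5,35)^\top.
$$

Thus $\ell(Vb)=-110$, which is (b).

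For (c), put $\theta=q/(\zeta+1)$. Coordinates $0$ and $1$ of $b$ vanish, so

$$
\psi^{(1)}=\big(\theta-\tfrac35\big)\psi^{(0)},\qquad\psi^{(2)}=\theta\psi^{(1)}-\tfrac1{20}\psi^{(0)}.
$$

If $\psi^{(0)}=0$, these equations and $\mathbf 1^\top\psi=0$ give $\psi=0$. Otherwise, $\ell(\psi)=0$ gives $30\theta^2-17\theta-\frac{11}{10}=0$, or equivalently

$$
11\zeta^2+124\zeta+5=0.
$$

Both roots are negative, so (c) holds.

**Step 3: general $d$ and nearby triples.** For $d>4$, replace $V$ by $V\oplus\frac12I$ and $B$ by $B\oplus0$, and add the new coordinates to $E$. The matrix $F$ is unchanged, and $Z$ gains copies of the Hurwitz matrix $-I+\frac12P^*$. The profile remains stable and the triple remains good, with $k=d$.

We apply Theorem 1 to these four tokens, with $\varepsilon$ and $\mathcal W$ small enough for the strict inequalities below. These choices do not depend on $n$.

Every nearby value matrix $V'$ has a simple real eigenvalue $\sigma$ near $1$. By continuity of spectral projections, we can choose a matrix $S$ near $I$, continuously in $V'$, that maps $H$ to this eigenline and $E$ to its invariant complement. If $x$ solves Eq. (1) for $(B',V')$, then $S^{-1}x(t/\sigma)$ solves it for

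$$
\big(S^\top B'S,\ \sigma^{-1}S^{-1}V'S\big).
$$

These weights have the form used in Section 3, and they lie in $\mathcal W$ for all triples in a small open set $\mathcal U$. We work in these coordinates in Step 4.

**Step 4: general $n$.** Start tokens $0,\dots,3$ in $\Omega$ at a large time $t_0$. For $l\ge4$, put $d_l=x_l-x_2$ and require $|d_l(t_0)+e_2|<\varepsilon$.

Let $T$ be the first time at which $|\xi_i-e_i|=2\varepsilon$ for some $i\le3$, or $|d_l+e_2|=2\varepsilon$ for some $l\ge4$. Before $T$, we have $\xi_l=\xi_2+O(e^{-t})$.

For $i\in\{0,3\}$, the unperturbed weights give $\langle e_i,-e_2\rangle=-1$. Hence

$$
\langle x_i,x_l\rangle-\langle x_i,x_2\rangle=e^t\langle\xi_i,d_l\rangle\le-e^t/2.
$$

For $i\in\{1,2\}$, we have $2\notin S_i$, so the score of $l$ is at least $c_1\beta_t$ below the maximum, for a constant $c_1>0$.

The first four tokens thus give weight $O(n\exp(-e^t/2))$ to the others. For large $t_0$, they solve the four-token system up to an error of at most $e^{-2t}$. Theorem 1 keeps them within $\varepsilon$ of the profile on $[t_0,T)$.

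Rows $2$ and $l$ both give all but $O(n\exp(-c_1\beta_t))$ of their weight to token $1$. Therefore $|\dot d_l|=O(ne^t\exp(-c_1\beta_t))$. The integral of this bound is less than $\varepsilon$ for large $t_0$, so $T=\infty$.

By Theorem 1, the first four tokens converge to a profile. Every other $\xi_l$ has the same limit as $\xi_2$, and its attention row tends to $e_1^\top$.

All conditions imposed at time $t_0$ are open, and they can be met for every triple in $\mathcal U$. Pulling them back to time $0$ by the flow gives the required open set.

**Step 5: the conclusions.** In the original coordinates, $e^{-\sigma t}x_i(t)$ converges to a vector $\xi_i^\infty$. This vector is close to $e_i$ for $i\le3$ and equals $\xi_2^\infty$ for $i\ge4$. Since $\sigma$ is near $1$ and $\lambda_1$ is near $10$, statement 3 follows.

The limit of $P(t)$ has zero columns for $l\ge4$. Its upper left block is close to the invertible matrix $P^*$, whose diagonal is $(3/5,0,0,3/5)$. This gives statement 2.

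For statement 1, let $\lambda$ be a complex eigenvalue of the unperturbed $V$, and put $\theta=1/\lambda$. Solving rows $1,2,3$ of $P^*p=\theta p$ gives

$$
p=\Big(\theta^2,\ \theta,\ 1,\ \frac2{5\theta-3}\Big)^\top,\qquad p^\top V=\lambda p^\top,
$$

where $p$ is padded with zeros if $d>4$. The squared moduli of its four entries are $1/100$, $1/10$, $1$ and $2/5$. In particular, these entries are nonzero and distinct.

For $V'$, let $p'$ and $\lambda'$ be the nearby left eigenvector and eigenvalue. The four numbers $p'^\top\xi_i^\infty$, $i\le3$, remain nonzero and distinct, and $\sigma-\operatorname{Re}\lambda'>1/4$. Statement 1 follows from

$$
p'^\top z_i(t)=e^{(\sigma-\lambda')t}\big(p'^\top\xi_i^\infty+o(1)\big).\qquad\square
$$

## D Many Clusters and Full-Rank Attention

*Proof of Theorem 3.*

**Step 1: one chain.** For the chain in Eq. (6), we have $a=1$ and $q=3/4$. The value matrix is

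$$
V_3=\begin{pmatrix}0&0&6\\4&0&-16\\-3&1&11\end{pmatrix},\qquad\det(\lambda I-V_3)=(\lambda-1)(\lambda-4)(\lambda-6).
$$

The eigenvector for $6$ is $\varphi=(1,-2,1)^\top$, and $\langle\varphi,\varphi\rangle=1>0$. Moreover,

$$
6M=\begin{pmatrix}96&-66\\144&-98\end{pmatrix}
$$

has trace $-2$ and determinant $96$, so (a) holds.

We have $\ell(\psi)=-5\psi^{(2)}$ and $V_3b=(0,-4,4)^\top$, which gives (b).

In (c), the first two equations force $\psi\in\mathbb Cb$. The last coordinate of $((\zeta+1)P^{*\top}-qI)b$ is $-(\zeta+1)/6$, so a nonzero solution requires $\zeta=-1$. The profile is therefore stable.

**Step 2: $N$ chains.** On $\mathbb R^3\times\mathbb R$, take

$$
V=V_3\oplus1,\qquad B=(G+\mathbf 1\mathbf 1^\top)\oplus1,\qquad E=\mathbf 1^\perp\times\{0\},\qquad H=\ker(V-I).
$$

The triple $(I,B,V)$ is good and does not depend on $N$. Choose distinct angles $\alpha_1,\dots,\alpha_N\in(0,\pi/2)$, and put

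$$
\xi^*_{c,j}=(\cos\alpha_c\,e_j,\ \sin\alpha_c),\qquad1\le c\le N,\quad0\le j\le2.
$$

Let the attention matrix consist of $N$ diagonal copies of $P^*$. Properties (P1) and (P2) hold. The scores are

$$
\langle\xi^*_{c,j},\xi^*_{c',l}\rangle=\cos(\alpha_c-\alpha_{c'})+\cos\alpha_c\cos\alpha_{c'}\,G_{jl}\le1.
$$

Equality holds exactly when $c=c'$ and $G_{jl}=0$, which is (P3).

The matrices $A,D,C$ are block diagonal over the classes. Compared with Step 1, the block of $A$ is unchanged, while the blocks of $D$ and $C$ are multiplied by $\cos\alpha_c$. Thus the block of $F$ is multiplied by $\cos^2\alpha_c$, and the block of $Z$ is unchanged. The new profile is stable.

**Step 3: the limit.** Apply Theorem 1 with small $\varepsilon$, and pull the open set back to time $0$. The matrix $P(t)$ converges to a matrix close to $P^*\oplus\dots\oplus P^*$. The limit is therefore invertible and non-Boolean.

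The eigenvalues of $V|_E$ are $4$ and $6$, and $u_i(t)$ is bounded. Hence

$$
z_i(t)=h_i(t)+e^{t(I-V)}u_i(t)\longrightarrow h_i(\infty).
$$

This limit is constant on each class, and its last coordinate is close to $\sin\alpha_c$. There are thus exactly $N$ limit points. A change of basis makes $V=\mathrm{diag}(6,4,1,1)$ and preserves goodness and both conclusions. $\square$

## References

- A. Alcalde, G. Fantuzzi and E. Zuazua. Clustering in pure-attention hardmax transformers and its role in sentiment analysis. arXiv preprint, 2024.
- B. Geshkovski, C. Letrouit, Y. Polyanskiy and P. Rigollet. The emergence of clusters in self-attention dynamics. *NeurIPS*, 2023.
- B. Geshkovski, C. Letrouit, Y. Polyanskiy and P. Rigollet. A mathematical perspective on Transformers. *Bulletin of the AMS*, 2025.
- N. Karagodin, Y. Polyanskiy and P. Rigollet. Clustering in causal attention masking. *NeurIPS*, 2024.
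- C. Li and C. Altafini. Analogies between Transformer layers and power method. arXiv:2605.25619, 2026.
- Y. Lu et al. Understanding and improving Transformer from a multi-particle dynamic system point of view. arXiv preprint, 2019.
- T. T. Nguyen, D.-T. Pham, H.-S. Do, T. M. Nguyen and T. N. Vo. Two-clustering regime of token dynamics in causal attention. arXiv:2611.18088, 2026.
- L. Pan, Q. Cai, Q. Meng, W. Chen, L. Huang and T.-Y. Liu. Reinforcement learning with dynamic Boltzmann softmax updates. arXiv:1903.05926, 2019.
- M. E. Sander, P. Ablin, M. Blondel and G. Peyré. Sinkformers: Transformers with doubly stochastic attention. *AISTATS*, 2022.
- V. I. Utkin. *Sliding Modes in Control and Optimization*. Springer, 1992.
- A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.
- J. Yi. Attention can hold tokens apart: Stable clusters beyond the value spectrum in causal self-attention. arXiv:2611.39030, 2026.
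- K.-K. D. Young, P. V. Kokotović and V. I. Utkin. A singular perturbation analysis of high-gain feedback systems. *IEEE Transactions on Automatic Control*, 1977.
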